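# General maximum likelihood empirical Bayes estimation of normal means under arbitrary heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general maximum likelihood empirical Bayes (GMLEB) estimator of i.i.d. normal means whose known variances need not be bounded away from zero or comparable with each other. For priors with a weak $p$-th moment, we prove an oracle inequality whose rate depends on the whole sequence of variances and whose constant depends only on $p$. Under the assumptions of Jiang (2020), and under much weaker ones, it shows that the average regret is $O(n^{-p/(p+1)})$, with no logarithmic factor. This is the minimax rate. We also determine the minimax regret, up to constants, for every sequence of noise levels bounded by the scale of the prior class. A pooled version of the GMLEB attains it. Under standardized loss, the GMLEB itself attains it within a factor $(\log n)^2$.

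**MSC subject classifications:** 62C12, 62C20, 62G05.

**Keywords and phrases:** Empirical Bayes, heteroscedasticity, generalized MLE, oracle inequality, minimax regret.

## 1. Introduction

Suppose that we observe

$$X_i=\theta_i+\sigma_iZ_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $\theta_i$ are i.i.d. from an unknown prior $G$ and the $Z_i$ are i.i.d. $N(0,1)$, independent of the means. The noise levels are known and are labeled so that $0<\sigma_1\le\dots\le\sigma_n$. For a finite measure $H$, let $|H|$ be its total mass and put

$$f_{H,\sigma}(x)=\int\frac1\sigma\varphi\Big(\frac{x-u}{\sigma}\Big)dH(u),\qquad t_H^*(x,\sigma)=x+\sigma^2\frac{f'_{H,\sigma}(x)}{f_{H,\sigma}(x)},$$

where $\varphi$ is the standard normal density. The Bayes estimator of $\theta_i$ is $\theta_i^*=t_G^*(X_i,\sigma_i)$. The regret of an estimator $\hat\theta$ in coordinate $i$ is

$$r_i(\hat\theta,G)=\mathbb E(\hat\theta_i-\theta_i)^2-\mathbb E(\theta^*_i-\theta_i)^2=\mathbb E(\hat\theta_i-\theta_i^*)^2. \tag{1.2}$$

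We consider the average regret $n^{-1}\sum_ir_i$ and the standardized regret $\sum_ir_i/\sigma_i^2$.

Shrinkage methods for (1.1), such as those of [14, 15], compete with restricted classes of rules. General empirical Bayes [10] competes with $\theta^*$ itself. The GMLEB of Jiang and Zhang [6] does so by inserting the generalized MLE [7] of $G$ into the Bayes rule. Jiang [5] analyzed it for unequal variances. Write $\alpha=p/(p+1)$, and suppose that $\int|u|^pdG\le\mu^p$ and $\sigma_l\le\sigma_i\le\sigma_u$ for fixed positive constants $\sigma_l,\sigma_u$. By Theorem 1 of [5], the root average risk exceeds the root Bayes risk by at most a constant times the square root of

$$\Big(\frac\mu n\Big)^{\alpha}(\log n)^{4+\alpha/2}+\frac{(\log n)^5}{n}. \tag{1.3}$$

Soloff, Guntuboyina and Sen [12] bounded the average regret itself, in any dimension. Their bound under a moment condition also carries logarithmic factors, and it also requires variances bounded above and below.

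More is known for equal variances. Lower bounds were given by Polyanskiy and Wu [9] and Shen and Wu [11]. Chen and Wu [1] sharpened the passage from Hellinger distance to regret for light-tailed priors. Liu [8] recently proved that, for a common noise level $\sigma\le\mu$, the minimax average regret under a $p$-th moment bound has exact order $\sigma^2\min\{1,(\mu/(n\sigma))^\alpha\}$. The estimator in [8] is a local polynomial fit that uses $p$ and $\mu$.

This leaves two questions: whether the logarithms in (1.3) are needed for the heteroscedastic GMLEB, and what happens when the variances range over many orders of magnitude. We show that both are governed by the numbers

$$a_i=\min\Big\{1,\Big(\frac{\mu}{i\sigma_i}\Big)^{p/(p+1)}\Big\}. \tag{1.4}$$

Thus $a_i$ is Liu's standardized rate, with the sample size replaced by the rank of $\sigma_i$. Whenever $\sigma_n\le\mu$, the standardized regret of the GMLEB is at most $C_p\sum_ia_i\log^2(en/i)$. This sum has order $na_n$ when the variances are comparable, and also for many sequences with $\sigma_1\to0$. Over the weak moment class, the minimax value of $\sum_i r_i/\sigma_i^2$ has exact order $\sum_ia_i$, and that of $\sum_ir_i$ has exact order $\sum_i\sigma_i^2a_i$.

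Section 2 states these results. Section 3 gives a local inequality for the generalized MLE, and Section 4 develops the remaining tools. The main theorems are proved in Section 5.

## 2. Main results

Throughout, $\widehat G$ is a measurable, data-dependent probability measure satisfying

$$\sum_{i=1}^n\log f_{\widehat G,\sigma_i}(X_i)\ge\sup_{|H|=1}\sum_{i=1}^n\log f_{H,\sigma_i}(X_i)-\tau,\qquad\tau=2\log n. \tag{2.1}$$

This includes every approximate generalized MLE allowed in [5]. The GMLEB is $\hat\theta_i=t^*_{\widehat G}(X_i,\sigma_i)$. For $p,\mu>0$, define the weak moment class

$$\mathscr W_{p,\mu}=\big\{G:\ G(|u|>t)\le(\mu/t)^p\text{ for all }t>0\big\}.$$

It contains the $L_p$ ball $\mathscr G_{p,\mu}=\{G:\int|u|^pdG\le\mu^p\}$.

### 2.1. Oracle inequalities for the GMLEB

**Theorem 1.** *For every $p>0$ there is a constant $C_p$ such that, for all $n\ge1$, all $0<\sigma_1\le\dots\le\sigma_n\le\mu$ and all $G\in\mathscr W_{p,\mu}$, the GMLEB satisfies*

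$$\sum_{i=1}^n\frac{r_i(\hat\theta,G)}{\sigma_i^2}\le C_p\sum_{i=1}^na_i\log^2\Big(\frac{en}{i}\Big). \tag{2.2}$$

The condition $\sigma_n\le\mu$ can always be met by enlarging $\mu$. Our second inequality has no conditions at all. To state it, let $s_k=2^k$ for $k\in\mathbb Z$ and define the *blocks*

$$B_k=\{i:s_k\le\sigma_i<2s_k\},\qquad n_k=\#B_k,\qquad N_k=\#\{i:\sigma_i<2s_k\}.$$

Only nonempty blocks are considered. The *cells* of block $k$ are the intervals $I=[ls_k,(l+1)s_k)$, $l\in\mathbb Z$. For such a cell put $\lambda_I=\sum_{i\in B_k}\mathbb P(X_i\in I)$. Sums over $I$ run over the cells of all blocks.

**Theorem 2.** *There is a universal constant $C$ such that, for every prior and all positive variances,*

$$\sum_{i=1}^n\frac{r_i(\hat\theta,G)}{\sigma_i^2}\le C\log^2(en)\sum_I\min\{\lambda_I,\log^2(en)\}.$$

We now outline the proofs. Write $f_i=f_{G,\sigma_i}$, $\hat f_i=f_{\widehat G,\sigma_i}$ and $\Delta_i=\hat f_i-f_i$. Define the scores $S_i=\sigma_if_i'(X_i)/f_i(X_i)$ and $\hat S_i=\sigma_i\hat f_i'(X_i)/\hat f_i(X_i)$, so that $r_i/\sigma_i^2=\mathbb E(\hat S_i-S_i)^2$. For $L\ge1$ let

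$$\psi_{i,L}=\min\Big\{1,\frac{\Delta_i^2+(\sigma_i\Delta_i'/L)^2}{f_i^2}\Big\},\qquad W_{i,L}=(\hat S_i^2-32L)_++(S_i^2-32L)_+ .$$

We show in Section 4.1 that

$$(\hat S_i-S_i)^2\le256L^2\psi_{i,L}(X_i)+8W_{i,L}. \tag{2.3}$$

Theorem 5 controls the last term. Theorem 7 replaces the sum of the $\psi_{i,L}(X_i)$ by an integral, one cell at a time, so that no ratio of variances appears. Theorem 6 bounds this integral by a density estimation error.

Theorem 2 follows with $L=\log(en)$. For Theorem 1, we take $L$ constant in the tails and let it grow toward the origin. This is possible because, by Theorem 4, little of the density estimation error lies near the origin.

### 2.2. Consequences of the oracle inequalities

Since $\sqrt{x+y}-\sqrt x\le\sqrt y$, a bound on the average regret implies a bound of the form given in [5].

Suppose first that $\sigma_l\le\sigma_i\le\sigma_u$ and $G\in\mathscr W_{p,\mu}$. Put $L=\log(en)$ and $R=(n\mu^p)^{1/(p+1)}$. The interval $|x|\le R+\sigma_u\sqrt{2L}$ meets $O(R+\sqrt L)$ cells, and the expected number of observations outside it is at most $R+1$. Theorem 2 therefore bounds the average regret by

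$$C(\sigma_l,\sigma_u)\big\{(\mu/n)^\alpha L^4+L^{9/2}/n\big\}.$$

This improves (1.3) for all $p$ and $\mu$. Theorem 1 removes the logarithms altogether.

**Corollary 1.** *In Theorem 1, suppose that $\sigma_i\ge\kappa\sigma_n(i/n)^\gamma$ for all $i$, where $\kappa>0$ and $0\le\gamma<1/p$. Then*

$$\sum_{i=1}^n\frac{r_i(\hat\theta,G)}{\sigma_i^2}\le Cna_n,\qquad\frac1n\sum_{i=1}^nr_i(\hat\theta,G)\le C\sigma_n^2\min\Big\{1,\Big(\frac\mu{n\sigma_n}\Big)^{p/(p+1)}\Big\},$$

*where $C$ depends only on $p,\kappa,\gamma$.*

*Proof.* We have $a_i\le\kappa^{-\alpha}(n/i)^{(1+\gamma)\alpha}a_n$ and $(1+\gamma)\alpha<1$. The function $x^{-(1+\gamma)\alpha}\log^2(e/x)$ is decreasing and integrable on $(0,1]$. Hence the right side of (2.2) is at most $Cna_n$. ∎

The setting of [5] is the case $\gamma=0$. There, for fixed $\mu,\sigma_l,\sigma_u$, the average regret is $O(n^{-p/(p+1)})$.

To treat all variance sequences optimally, we define a *pooled GMLEB* $\tilde\theta$, using the familiar device of adding noise to match variances. For each block $k$, proceed as follows.

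1. Let $\nu_k=\lfloor N_k/n_k\rfloor$. Assign to each $i\in B_k$ a set of $\nu_k-1$ indices from lower blocks. Choose these sets to be disjoint and nonrandom.
2. If $j$ is assigned to $i$, add independent $N(0,\sigma_i^2-\sigma_j^2)$ noise to $X_j$.
3. Compute a generalized MLE $\widetilde G_k$ from these observations and those in $B_k$, as a symmetric function of the $\nu_kn_k$ observation–variance pairs. Put $\tilde\theta_i=t^*_{\widetilde G_k}(X_i,\sigma_i)$ for $i\in B_k$.

This estimator uses neither $p$ nor $\mu$. Averaging it over the added noise removes the randomization and can only reduce its regret.

**Theorem 3.** *Let $p>0$ and $K\ge1$. There are constants $c,C>0$, depending only on $p$ and $K$, such that for all $n\ge1$, all $0<\sigma_1\le\dots\le\sigma_n\le K\mu$ and all $b\in[0,2]$,*

$$c\sum_{i=1}^n\sigma_i^{2-b}a_i\le\inf_{\check\theta}\sup_{G\in\mathscr W_{p,\mu}}\sum_{i=1}^n\frac{r_i(\check\theta,G)}{\sigma_i^b}\le\sup_{G\in\mathscr W_{p,\mu}}\sum_{i=1}^n\frac{r_i(\tilde\theta,G)}{\sigma_i^b}\le C\sum_{i=1}^n\sigma_i^{2-b}a_i,$$

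*where the infimum is over all estimators. Over the smaller class $\mathscr G_{p,\mu}$, the minimax value is at least $c\,a_n\sum_i\sigma_i^{2-b}$.*

Thus both bounds in Corollary 1 are minimax optimal over either class. For every variance sequence in Theorem 1, the standardized regret of the GMLEB is within a factor $C_p\log^2(en)$ of the minimax value over $\mathscr W_{p,\mu}$.

As an example, let $\mu=1$ and $\sigma_i=(i/n)^\gamma$. The minimax average regret over $\mathscr W_{p,1}$ has order $n^{-p/(p+1)}$ for every $\gamma\ge0$. The minimax standardized regret has a phase transition: its order is

$$n^{1/(p+1)}\ \text{ if }\gamma<1/p,\qquad n^{1/(p+1)}\log n\ \text{ if }\gamma=1/p,\qquad n^{\gamma/(1+\gamma)}\ \text{ if }\gamma>1/p .$$

We do not know whether the GMLEB without pooling attains the rates of Theorem 3 for all variance sequences. We also make no claim that the logarithmic powers in Theorem 2 are sharp; see [1, 8] for sharp light-tail rates with equal variances.

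## 3. A local inequality for the generalized MLE

By rescaling, it suffices to prove Theorem 1 under the normalization

$$G\in\mathscr W_{p,1},\qquad\sigma_n\le1. \tag{N}$$

The constants in $\lesssim$ depend only on $p$ when (N) is assumed. Otherwise they are universal, unless we say differently.

Along with normal mixtures we use the Laplace mixtures

$$m_{H,s}(x)=\int\frac1{2s}e^{-|x-u|/s}dH(u).$$

The function $\log m_{H,s}$ is $(1/s)$-Lipschitz. For $i\in B_k$ write $m_i=m_{G,s_k}$ and $\hat m_i=m_{\widehat G,s_k}$. For a cell $I$ of block $k$, define

$$h_I(H)=n_k\int_Im_{H,s_k},\qquad c_I=\min\big\{\lambda_I,\ \log^2\big(e+\mathbb Eh_I(\widehat G)\big)\big\}.$$

We measure the density estimation error on a set $A$ by

$$\mathcal E(A)=\mathbb E\sum_{i=1}^n\int_A\frac{\Delta_i^2}{\hat f_i+f_i}.$$

The integrand is within a factor two of $(\hat f_i^{1/2}-f_i^{1/2})^2$.

**Theorem 4.** *For every prior and all variances, $\mathcal E(\mathbb R)\lesssim\tau+\sum_Ic_I$. Under (N), for every integer $j\ge0$,*

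$$\mathcal E([-2^j,2^j])\lesssim\tau+n2^{-j(p+1/2)}+\sum_{I\subset[-2^{j+1},2^{j+1})}c_I. \tag{3.1}$$

The closest earlier result is that of Han, Martínez León and Qian [4]. For equal variances, they prove local Hellinger bounds up to powers of $\log n$ by comparing $\widehat G$ with local perturbations of itself. We also use such a comparison, and we control its boundary effects by adding a few small atoms. Comparing $\hat f_i$ with $(\hat f_i+f_i)/2$ is a standard device for convex models [13].

**Lemma 1.** *For every nonzero finite measure $H$, possibly random,*

$$\sum_{i=1}^n\log\frac{f_{H,\sigma_i}(X_i)}{\hat f_i(X_i)}\le\tau+n(|H|-1).$$

*Proof.* Apply (2.1) to $H/|H|$ and use $\log|H|\le|H|-1$. ∎

For $y,d>0$, let $Q_{y,d}=2e^{-d}(\delta_y+\delta_{-y})$, where $\delta_u$ is the unit mass at $u$.

**Lemma 2.** *Let $|H|\le1$ and $\sigma,s\le1$. Then $f_{H,\sigma}(x)\le f_{Q_{y,d},\sigma}(x)$ and $m_{H,s}(x)\le m_{Q_{y,d},s}(x)$ in each of the following cases:*

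*(a) $|x|\le y$ and $H$ is carried by $\{|u|\ge y+d\}$;*

*(b) $|x|\ge y$ and $H$ is carried by $\{|u|\le y-d\}$.*

*Proof.* For each such $u$, some $v\in\{-y,y\}$ lies between $x$ and $u$ and has $|u-v|\ge d$. Hence $|x-u|\ge|x-v|+d$ and $(x-u)^2\ge(x-v)^2+d^2$. Use $e^{-d^2/2}\le2e^{-d}$ and integrate over $u$. ∎

For a probability measure $H$, put $H^0=H$ and $H^R=H|_{\{|u|>R/2\}}+Q_{R,R/2}$ for $R>0$. By Lemma 2(b),

$$f_{H,\sigma}(x)\le f_{H^R,\sigma}(x),\quad m_{H,s}(x)\le m_{H^R,s}(x)\qquad\text{for }|x|\ge R,\ \sigma,s\le1. \tag{3.2}$$

**Lemma 3.** *Assume (N). For all $R\ge0$, $\mathbb P(|X_i|\ge R)\le|G^R|\lesssim(1+R)^{-p}$. For $0\le R\le2n^{1/(p+1)}$,*

$$\mathbb E\int_{|x|\ge R}(\hat m_i+m_i)\le\mathbb E|\widehat G^R|+|G^R|\lesssim(1+R)^{-p}.$$

*Proof.* In view of (3.2) and (N), only $\mathbb E\widehat G(|u|>R/2)$ needs to be bounded, and we may assume $R\ge1$. Let

$$H=\widehat G-\tfrac12\widehat G|_{\{|u|>R/2\}}+Q_{R/4,R/4}.$$

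Then $f_{H,\sigma_i}\ge\hat f_i/2$ everywhere, and $f_{H,\sigma_i}\ge\hat f_i$ on $|x|\le R/4$ by Lemma 2(a). Lemma 1 gives

$$\tfrac n2\widehat G(|u|>R/2)\le\tau+\#\{i:|X_i|>R/4\}+4ne^{-R/4}.$$

Take expectations and use $\tau/n\lesssim n^{-\alpha}\lesssim R^{-p}$. ∎

*Proof of Theorem 4.* Put

$$\ell_i=\log\frac{2\hat f_i(X_i)}{\hat f_i(X_i)+f_i(X_i)},\qquad\Psi(u,f)=\frac{f(u-f)}{u+f}=\frac{u-f}2-\frac{(u-f)^2}{2(u+f)} .$$

For a cell $I$ of block $k$, let

$$U_I=\sum_{i\in B_k}\Big\{1_I(X_i)\ell_i-\int_I\Psi(\hat f_i,f_i)\Big\}. \tag{3.3}$$

Theorem 7 below, whose proof uses only an entropy bound, shows that $\mathbb E(U_I)_+\lesssim c_I$. If $A$ is a union of cells for every block, then

$$\frac12\sum_i\int_A\frac{\Delta_i^2}{\hat f_i+f_i}=\sum_{I\subset A}U_I-\sum_{i:X_i\in A}\ell_i+\frac12\sum_i\int_A\Delta_i. \tag{3.4}$$

For $A=\mathbb R$ the last term vanishes, and $-\sum_i\ell_i\le\tau$ by Lemma 1 with $H=(\widehat G+G)/2$. This proves the first assertion.

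Now assume (N) and let $2d=2^{\lfloor j/2\rfloor}$. Divide $[2^j,2^{j+1}]$ into $2^{\lceil j/2\rceil}$ intervals of length $2d$. By Lemma 3, one of them, say $[y,y+2d]$, is such that the count $M=\#\{i:y<|X_i|<y+2d\}$ satisfies

$$\mathbb EM\lesssim n2^{-j(p+1/2)}.$$

Since $y$ is an integer and every $s_k\le1$, (3.4) applies to $A=[-y,y)$. Let $A'=[-y-d,y+d]$ and

$$H=\widehat G+\tfrac12(G-\widehat G)|_{A'}+Q_{y,d}+Q_{y+2d,d}.$$

Then $f_{H,\sigma_i}\ge\hat f_i/2$ everywhere. By Lemma 2, $f_{H,\sigma_i}\ge(\hat f_i+f_i)/2$ on $|x|\le y$, and $f_{H,\sigma_i}\ge\hat f_i$ on $|x|\ge y+2d$. Lemma 1 therefore gives, almost surely,

$$-\sum_{i:X_i\in A}\ell_i\le\tau+M+8ne^{-d}+\frac n2\{G(A')-\widehat G(A')\}.$$

Moreover,

$$\int_A\hat f_i-\widehat G(A')\le\mathbb P(|Z_1|\ge d),\qquad G(A')-\int_Af_i\le\mathbb P(y<|X_i|<y+2d)+\mathbb P(|Z_1|\ge d).$$

Inserting these three bounds into (3.4) yields $\mathcal E(A)\lesssim\sum_{I\subset A}c_I+\tau+\mathbb EM+ne^{-d}$. Since $d\ge2^{j/2}/3$, this implies (3.1). ∎

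## 4. Other elements of the oracle inequality

### 4.1. Large values of the scores

We first verify (2.3). If $\max(\hat S_i^2,S_i^2)>64L$, then $(\hat S_i-S_i)^2\le4\max(\hat S_i^2,S_i^2)\le8W_{i,L}$. Otherwise $(\hat S_i-S_i)^2\le256L$. In that case the identity

$$\hat S_i-S_i=\frac{\sigma_i\Delta_i'(X_i)-\hat S_i\Delta_i(X_i)}{f_i(X_i)}$$

also bounds $(\hat S_i-S_i)^2$ by the value of $128L^2\{\Delta_i^2+(\sigma_i\Delta_i'/L)^2\}/f_i^2$ at $X_i$. Taking the smaller bound proves (2.3).

The next lemma is a local form of the Jensen inequality argument in [6] and [5, Lemma 1].

**Lemma 4.** *For every nonzero finite measure $H$ and $s\le\sigma\le2s$,*

$$\Big(\frac{\sigma f'_{H,\sigma}}{f_{H,\sigma}}\Big)^2\le16+4\log\frac{m_{H,s}}{f_{H,\sigma}}.$$

*In particular, $f_{H,\sigma}\le e^4m_{H,s}$.*

*Proof.* Fix $x$ and let $t=(u-x)/\sigma$. Write $E_x$ for expectation over $u$ under the probability measure proportional to $\varphi(t)dH(u)$. The left side is $(E_xt)^2\le E_xt^2$. On the other hand,

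$$\frac{m_{H,s}(x)}{f_{H,\sigma}(x)}\ge E_xe^{t^2/2-2|t|}\ge E_xe^{t^2/4-4}\ge\exp(E_xt^2/4-4).\qquad∎$$

Since $(\log z-L)_+\le e^{-L}z$, Lemma 4 gives, for every Borel set $A$,

$$\mathbb E(S_i^2-32L)_+1_A(X_i)\le4e^{-L}\int_Am_i. \tag{4.1}$$

The fitted scores obey a similar bound, even when $L$ is much smaller than $\log n$.

**Theorem 5.** *Under (N), for $L\ge1$ and $0\le R\le2n^{1/(p+1)}$,*

$$\sum_{i=1}^n\mathbb EW_{i,L}1\{|X_i|\ge R\}\lesssim\tau+ne^{-L}(1+R)^{-p}.$$

*Proof.* The terms with $S_i$ are covered by (4.1) and Lemma 3. For $\hat S_i$, let $P=n^{-1}\sum_i\delta_{\theta_i}$ and

$$M_i=\sup_{z>0}\frac{\widehat G^R((\theta_i-z,\theta_i+z))}{P((\theta_i-z,\theta_i+z))}.$$

Let $i\in B_k$ and $s=s_k$. The Laplace kernel is a mixture of indicators of centered intervals, so $m_{\widehat G^R,s}(\theta_i)\le M_im_{P,s}(\theta_i)$. Also $|X_i-\theta_i|/s\le2|Z_i|$. When $|X_i|\ge R$, (3.2) and the Lipschitz property thus give $\hat m_i(X_i)\le e^{4|Z_i|}M_im_{P,s}(X_i)$. By Lemma 4, on this event,

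$$\tfrac14(\hat S_i^2-32L)_+\le(4|Z_i|-L)_++(\log M_i-L)_++\Big(\log\frac{m_{P,s}(X_i)}{f_{P,\sigma_i}(X_i)}-L\Big)_++\Big(\log\frac{f_{P,\sigma_i}(X_i)}{\hat f_i(X_i)}-L\Big)_+ .$$

We bound the four terms in turn, always on the event $|X_i|\ge R$.

The first term is at most $e^{-L}e^{4|Z_i|}(1\{|\theta_i|>R/2\}+1\{|Z_i|\ge R/2\})$. By independence, its expectation is $\lesssim e^{-L}(1+R)^{-p}$.

For the second term, cover each $\theta_i$ with $M_i>t$ by an interval $J$ such that $\widehat G^R(J)>tP(J)$. A minimal subcover contains each point of the line at most twice. Hence $\#\{i:M_i>t\}\le2n|\widehat G^R|/t$, and integration gives

$$\sum_i(\log M_i-L)_+\le2ne^{-L}|\widehat G^R|.$$

For the third term, exchangeability shows that $\theta_i$ has conditional law $P$ given $P$. So $X_i$ has conditional density $f_{P,\sigma_i}$, and the expectation of this term is at most

$$e^{-L}\,\mathbb E\int_{|x|\ge R}m_{P,s}=e^{-L}\int_{|x|\ge R}m_i.$$

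For the fourth term, apply Lemma 1 with $H=\widehat G+e^{-L}P^R$. All summands in that lemma are then nonnegative. By (3.2), the fourth terms add up to at most $\tau+ne^{-L}|P^R|$, and $\mathbb E|P^R|=|G^R|$.

Lemma 3 now completes the proof. ∎

### 4.2. A derivative bound for a misspecified prior

The next theorem plays the role of the regret–Hellinger inequalities of [6, 1]. As in [1], the mechanism is a Bernstein-type inequality. We obtain it by Fourier analysis in a Gaussian window, which allows arbitrary priors and a spatial weight.

**Theorem 6.** *Let $L\ge1$, and let $\chi:\mathbb R\to(0,1]$ be such that $\log\chi$ is $(1/\sigma_i)$-Lipschitz. For any probability measures $G$ and $\widehat G$,*

$$\int\chi\,\psi_{i,L}f_i\lesssim\int\chi\frac{\Delta_i^2}{\hat f_i+f_i}+e^{-L}\int\chi\,(\hat m_i+m_i).$$

*Proof.* Rescale so that $\sigma_i=1$, which makes the Laplace scale lie in $[1/2,1]$, and drop the index $i$. Put $F=\hat f+f$, $\bar m=\hat m+m$ and $\widetilde F=F+e^{-L}\bar m$. We claim that

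$$\psi_Lf\le\frac{4\{\Delta^2+(\Delta'/L)^2\}}{\widetilde F}+e^{-L}\bar m. \tag{4.2}$$

This is clear if $f\ge\widetilde F/4$. Suppose that $f<\widetilde F/4$. If $e^{-L}\bar m\ge\widetilde F/4$, then $\psi_Lf\le e^{-L}\bar m$. Otherwise $\hat f>\widetilde F/2$, so $\Delta>\widetilde F/4$ and $\psi_Lf\le\widetilde F/4\le4\Delta^2/\widetilde F$. This proves (4.2).

Lemma 4 for $\widehat G+G$ gives

$$|F'|\le F\{16+4L+4\log(\widetilde F/F)\}^{1/2}\lesssim\sqrt L\,\widetilde F.$$

Also $|\bar m'|\le2\bar m$ almost everywhere. Hence the weight $\omega=\chi/\widetilde F$ has a $C\sqrt L$-Lipschitz logarithm.

Fix $y$, and let $v_y(x)=e^{-L(x-y)^2}$ and $g=\Delta v_y$. The function $g$ is entire and has Gaussian decay on horizontal strips. Since $|\varphi(x\pm\mathrm i)|=e^{1/2}\varphi(x)$, we have $|g(x\pm\mathrm i)|\le e^{L+1/2}F(x)v_y(x)$. Let $\mathcal Fg$ be the unitary Fourier transform of $g$. Shifting the contour and applying Plancherel's identity gives

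$$\int e^{2|\xi|}|\mathcal Fg(\xi)|^2d\xi\le2e^{3L}\int F^2v_y^2 .$$

For $|\xi|\ge3L$ we have $\xi^2e^{-2|\xi|}\le9L^2e^{-6L}$. Splitting $\int\xi^2|\mathcal Fg|^2$ at $|\xi|=3L$, we obtain

$$\int(g')^2\le9L^2\int\Delta^2v_y^2+18L^2e^{-3L}\int F^2v_y^2 .$$

As $\Delta'v_y=g'-\Delta v_y'$, it follows that

$$\int(\Delta')^2v_y^2\lesssim\int\Delta^2\{L^2v_y^2+(v_y')^2\}+L^2e^{-3L}\int F^2v_y^2. \tag{4.3}$$

The Lipschitz property of $\log\omega$ and the substitution $z=\sqrt L(x-y)$ show that

$$\sqrt L\int\omega(y)v_y(x)^2dy\asymp\omega(x),\qquad\sqrt L\int\omega(y)v_y'(x)^2dy\lesssim L\,\omega(x).$$

Multiply (4.3) by $\sqrt L\,\omega(y)$ and integrate over $y$. The result is

$$\int(\Delta'/L)^2\omega\lesssim\int\Delta^2\omega+e^{-3L}\int F^2\omega .$$

Finally, $\omega\le\chi/F$ and $F^2\omega\le e^4\chi\bar m$. Together with (4.2), this proves the theorem. ∎

### 4.3. An entropy bound on a single cell

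The following bound uses moment approximation, as in [2, 16]. It depends on the local mass $h_I$ rather than on $n$.

**Lemma 5.** *Let $I$ be a cell of block $k$, let $\rho=1/(n_ks_k)$, and let $T\ge1$. There is a finite set $\mathcal N$ of probability measures, with $\log\#\mathcal N\lesssim\log^2(eT)$, that has the following property. For every probability measure $H$ with $h_I(H)\le T$, some $H'\in\mathcal N$ satisfies*

$$|f_{H,\sigma}(x)-f_{H',\sigma}(x)|+\sigma|f'_{H,\sigma}(x)-f'_{H',\sigma}(x)|\le\rho\qquad\text{for all }x\in I,\ \sigma\in[s_k,2s_k].$$

*Proof.* Translate and rescale so that $s_k=1$ and $I=[0,1)$. Put $\nu=n_kH$ and $\ell=\log(eT)$. The Lipschitz property gives

$$\int e^{-|u|}d\nu=2n_km_{H,1}(0)\le2eT.$$

Let $g(u)$ be either $\sigma^{-1}\varphi((x-u)/\sigma)$ or $\sigma^{-1}\varphi'((x-u)/\sigma)$, with $x\in I$ and $\sigma\in[1,2]$. Uniformly in these choices, $|g(u)|\lesssim e^{-u^2/16}$ for real $u$ and $|g(z)|\lesssim e^{|z|^2}$ for complex $z$.

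Take $b=C_1\sqrt\ell$ with $C_1$ large. Then $\int_{|u|>b}|g|d\nu\le1/10$ and $\nu([-b,b])\le2eTe^b\le e^{C_2\ell}$. Expand $g(u)=\sum_{l\ge0}\beta_l(u/b)^l$. Cauchy's estimate on $|z|=2b$ gives $|\beta_l|\lesssim e^{4b^2}2^{-l}$. For $C_3$ large, the terms with $l>C_3\ell$ therefore contribute at most $1/10$, in absolute value, to $\int_{[-b,b]}g\,d\nu$.

Suppose that two such measures have moments $\int_{[-b,b]}(u/b)^ld\nu$, $0\le l\le C_3\ell$, that agree to within $e^{-C_4\ell}$. For $C_4$ large, their truncated series differ by at most $1/10$, so their integrals of $g$ differ by at most $1/2$.

The moment vectors lie in a cube of side $2e^{C_2\ell}$ and dimension at most $C_3\ell+1$. Cover it by $e^{O(\ell^2)}$ cubes of side $e^{-C_4\ell}$, and choose one $H$ for each cube that contains a moment vector. ∎

For a cell $I$ of block $k$, recall $U_I$ from (3.3), and define

$$V_{I,L}=\sum_{i\in B_k}\Big\{1_I(X_i)\psi_{i,L}(X_i)-2\int_I\psi_{i,L}f_i\Big\}.$$

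**Theorem 7.** *For every prior, all variances, every cell $I$ and every $L\ge1$,*

$$\mathbb E(U_I)_++\mathbb E(V_{I,L})_+\lesssim c_I.$$

*Proof.* Since $\ell_i\le\log2$, $\Psi(u,f)\ge-f$ and $0\le\psi_{i,L}\le1$, the left side is at most $3\lambda_I$. It remains to bound it by a multiple of $\log^2(e+\mathbb Eh_I(\widehat G))$.

For integers $t\ge0$, let $\mathcal N_t$ be the set from Lemma 5 with $T=2^t$. Let $\hat t$ be the least $t$ with $h_I(\widehat G)\le2^t$, and let $\widehat H\in\mathcal N_{\hat t}$ approximate $\widehat G$. Consider any random variables $Y_H$ with $\mathbb Ee^{Y_H}\le1$ for each fixed $H$. Then

$$(Y_{\widehat H})_+\le\hat t+\log\#\mathcal N_{\hat t}+\log\Big(1+\sum_{t\ge0}\sum_{H\in\mathcal N_t}\frac{e^{Y_H-t}}{\#\mathcal N_t}\Big).$$

The last term has mean at most $\log3$. The first two are $\lesssim\log^2(e+h_I(\widehat G))$. As $\log^2(e+x)$ is concave on $[0,\infty)$,

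$$\mathbb E(Y_{\widehat H})_+\lesssim\log^2\big(e+\mathbb Eh_I(\widehat G)\big). \tag{4.4}$$

For $U_I$, put $u_i=f_{H,\sigma_i}+\rho$ and

$$Y_H=\sum_{i\in B_k}\Big\{1_I(X_i)\log\frac{2u_i(X_i)}{u_i(X_i)+f_i(X_i)}-\int_I\Psi(u_i,f_i)\Big\}.$$

The exponential of the first term in braces has mean $1+\int_I\Psi(u_i,f_i)$. Hence $\mathbb Ee^{Y_H}\le1$ by independence. For $H=\widehat H$ we have $\hat f_i\le u_i\le\hat f_i+2\rho$ on $I$. Since $0\le\partial_u\Psi\le2$, it follows that $U_I\le Y_{\widehat H}+4$.

For $V_{I,L}$, let $Y_H$ be defined as $V_{I,L}$ with $H$ in place of $\widehat G$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb Ee^{Y_H}\le1$. Replacing $\widehat G$ by $\widehat H$ changes $\psi_{i,L}^{1/2}$ by at most $\rho/f_i$ on $I$, and hence changes $\psi_{i,L}$ by at most $2\rho/f_i$. Therefore

$$V_{I,L}\le Y_{\widehat H}+4+2\rho\sum_{i\in B_k}\frac{1_I(X_i)}{f_i(X_i)},$$

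and the last term has mean $2$. Applying (4.4) in both cases finishes the proof. ∎

## 5. Proofs

### Proof of Theorem 1

Assume (N) and let $D=\sum_ia_i$. Then $n^{1/(p+1)}\le D\le n$. Let $j_*$ be the least nonnegative integer with $n2^{-j_*p}\le D$, so that $2^{j_*}\le2n^{1/(p+1)}$. Define the shells

$$A_0=[-1,1),\qquad A_j=[-2^j,2^j)\setminus[-2^{j-1},2^{j-1})\quad(j\ge1),$$

and put

$$w_j=1+(j_*-j)_+,\qquad L_j=(p+1)w_j,\qquad\Gamma_j=\sum_{I\subset A_j}c_I,\qquad\Gamma=\sum_{j\ge0}w_j^2\Gamma_j .$$

The growth of $L_j$ toward the origin parallels the choice of polynomial degrees in [8], although here it enters only the analysis. The definitions give

$$\sum_{j=0}^{j_*+1}L_j^2e^{-L_j}n2^{-jp}\lesssim D\sum_{w\ge1}w^2e^{-w}\lesssim D,\qquad(j_*+2)^2\tau\lesssim\log^3(en)\lesssim D. \tag{5.1}$$

**Step 1: large scores and outer observations.** Apply (2.3) with $L=L_j$ when $X_i\in A_j$ and $j\le j_*$, and with $L=L_{j_*+1}=p+1$ otherwise. Use Theorem 5 with $R=0$ for $j=0$ and with $R=2^{j-1}$ for $1\le j\le j_*+1$. By (5.1), the terms $W_{i,L}$ contribute $\lesssim D$ in total. The expected number of observations with $|X_i|\ge2^{j_*}$ is also $\lesssim D$. Since $\psi_{i,L}\le1$,

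$$\sum_i\frac{r_i}{\sigma_i^2}\lesssim D+\sum_{j=0}^{j_*}w_j^2\sum_i\mathbb E1_{A_j}(X_i)\psi_{i,L_j}(X_i).$$

**Step 2: passage to the density error.** Let $\chi_j(x)=\exp\{-\operatorname{dist}(x,A_j)\}$. For $j\ge1$ we have $\chi_j(x)\le1\{|x|\ge2^{j-2}\}+\exp(-2^{j-2})$. Lemma 3 thus gives $\mathbb E\int\chi_j(\hat m_i+m_i)\lesssim2^{-jp}$ for $0\le j\le j_*$. By Theorems 7 and 6,

$$\sum_i\mathbb E1_{A_j}(X_i)\psi_{i,L_j}(X_i)\lesssim\Gamma_j+\mathbb E\sum_i\int\chi_j\frac{\Delta_i^2}{\hat f_i+f_i}+e^{-L_j}n2^{-jp}.$$

We have $\operatorname{dist}(A_j,A_l)\ge|j-l|-1$ and $w_j\le(1+|j-l|)w_l$. Hence $\sum_jw_j^2\chi_j\lesssim w_l^2$ on $A_l$. With (5.1), this yields

$$\sum_i\frac{r_i}{\sigma_i^2}\lesssim D+\Gamma+\sum_{j\ge0}w_j^2\mathcal E(A_j). \tag{5.2}$$

**Step 3: localization.** Let $j_0=\lceil j_*(4p+1)/(4p+2)\rceil$ and $\mathcal E_j=\mathcal E([-2^j,2^j])$. Then $j_0\le j_*$ and $w_0\lesssim w_{j_0}$. Also $w_j^2\le2\sum_{l=j}^{j_*}w_l$ for $j\le j_*$. Consequently,

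$$\sum_{j\ge0}w_j^2\mathcal E(A_j)\lesssim w_{j_0}^2\mathcal E_{j_0}+\sum_{j=j_0}^{j_*}w_j\mathcal E_j+\mathcal E(\mathbb R). \tag{5.3}$$

For $j\ge j_0$ we have $j(p+1/2)\ge j_*(p+1/4)$. So Theorem 4 gives

$$\mathcal E_j\lesssim\tau+D2^{-j_*/4}+\sum_{l\le j+1}\Gamma_l,\qquad\mathcal E(\mathbb R)\lesssim\tau+\sum_{l\ge0}\Gamma_l .$$

Insert these bounds into (5.3). The total coefficient of $\Gamma_l$ is $\lesssim w_l^2$. The other terms add up to $\lesssim(j_*+1)^2(\tau+D2^{-j_*/4})\lesssim D$. Hence (5.2) becomes

$$\sum_ir_i/\sigma_i^2\lesssim D+\Gamma. \tag{5.4}$$

**Step 4: summation over the cells.** For each block, define

$$R_k=\max\{1,N_ks_k\}^{1/(p+1)},\qquad D_k=\begin{cases}n_k,&N_ks_k\le1,\\ N_kR_k^{-p}=R_k/s_k,&N_ks_k>1.\end{cases}$$

Note that $R_k\le n^{1/(p+1)}$. Let $\Gamma_{j,k}$ be the part of $\Gamma_j$ that comes from block $k$. If $2^j\ge R_k$, the bound $c_I\le\lambda_I$ gives

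$$\Gamma_{j,k}\lesssim n_k2^{-jp}\le D_k(R_k/2^j)^p.$$

If $2^j<R_k$, the shell $A_j$ contains between $2^j/s_k$ and $2^{j+1}/s_k$ cells of the block. By Lemma 3, the sum of $\mathbb Eh_I(\widehat G)$ over these cells is $\lesssim N_k2^{-jp}$. Concavity then gives

$$\Gamma_{j,k}\lesssim\frac{2^j}{s_k}\log^2\big(e+N_ks_k2^{-j(p+1)}\big)\lesssim D_k(2^j/R_k)^{1/2}.$$

The $a_i$ are nonincreasing, so $D\ge N_ka_{N_k}\ge N_kR_k^{-p}/2$. The minimality of $j_*$ implies that $j_*\le\log_2R_k+C\log(en/N_k)$. Therefore $w_j\lesssim\log(en/N_k)+|\log(2^j/R_k)|$. Summing over $j$ and using the geometric decay in the two bounds above, we get

$$\Gamma\lesssim\sum_kD_k\log^2(en/N_k). \tag{5.5}$$

If $N_ks_k\le1$, every $i\in B_k$ has $a_i\ge1/2$ and $i\le N_k$. These blocks contribute at most $2\sum_ia_i\log^2(en/i)$ to the sum in (5.5).

For the other blocks, $D_k=\sum_{i\le N_k}(N_ks_k)^{-\alpha}$. Their contribution is at most

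$$\sum_i\log^2(en/i)\sum_{k:\ N_k\ge i,\ N_ks_k>1}(N_ks_k)^{-\alpha}.$$

In the inner sum, $N_ks_k\ge\max\{1,i\sigma_i/2\}$, and $N_ks_k$ at least doubles from one block to the next. The inner sum is thus $\lesssim a_i$. Together with (5.4), this proves (2.2). ∎

### Proof of Theorem 2

Let $L=\log(en)$. As in [5, Theorem 5], we add an atom at $X_i$. Lemma 1 with $H=\widehat G+\delta_{X_i}/n$ gives $\sigma_i\hat f_i(X_i)\ge1/(\sqrt{2\pi}\,e\,n^3)$. Since $\hat m_i\le1/\sigma_i$, Lemma 4 shows that $\hat S_i^2\le32L$. By (4.1), it follows that $\sum_i\mathbb EW_{i,L}\lesssim1$.

Now apply (2.3), Theorem 7, Theorem 6 with $\chi=1$, and Theorem 4. They give

$$\sum_i\frac{r_i}{\sigma_i^2}\lesssim L^2\Big\{1+\sum_Ic_I+\mathcal E(\mathbb R)\Big\}\lesssim L^2\Big\{L+\sum_Ic_I\Big\}.$$

Because $h_I\le n$, we have $c_I\lesssim\min\{\lambda_I,L^2\}$. Finally, $\sum_I\min\{\lambda_I,L^2\}\ge\min\{n,L^2\}\ge L$. ∎

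### Proof of Theorem 3

Constants in this proof depend only on $p$ and $K$.

**Step 1: the upper bound.** The pooled sample for block $k$ follows model (1.1). Its size is $\nu_kn_k\ge N_k/2$, and its noise levels lie in $[s_k,2s_k)$ and are at most $K\mu$. By symmetry, observation $i\in B_k$ and the $\nu_k-1$ observations assigned to it have equal regrets in that sample. Apply Corollary 1 with $\gamma=0$, $\kappa=1/2$ and $K\mu$ in place of $\mu$, and divide by $\nu_k$:

$$\sum_{i\in B_k}\frac{r_i(\tilde\theta,G)}{\sigma_i^2}\lesssim n_k\min\Big\{1,\Big(\frac\mu{N_ks_k}\Big)^\alpha\Big\}\lesssim\sum_{i\in B_k}a_i .$$

Multiplying by $s_k^{2-b}$ and summing over $k$ proves the upper bound.

For the lower bound, rescale so that $K\mu=1$. We place many lightly sampled groups of atoms in the tails and reveal the group labels. A scheme of this kind is used for equal variances in [8]. Here one random prior must be difficult at every noise level at once. We match moments so that a large number of noisy observations cannot reveal its fine structure.

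**Step 2: a family with fixed moments.** Let $q=\lfloor p/2\rfloor+2$. For $v\in[\pi/3,2\pi/3]$, put

$$z_l(v)=\cos\frac{v+2\pi l}{q},\qquad l=0,\dots,q-1 .$$

These are the roots of $T_q(z)-\cos v$, where $T_q$ is the Chebyshev polynomial. They are distinct and their derivatives do not vanish. By compactness, for some $c_q\in(0,1)$ they are $c_q$-separated and $c_q\le|z_l'|\le1$. Newton's identities show that $\sum_lz_l(v)^t$ does not depend on $v$ for $t=0,\dots,q-1$.

For $0<\varepsilon\le1$, consider the density $g_v(x)=q^{-1}\sum_l\varphi(x-\varepsilon z_l(v))$. The derivatives of $\partial_vg_v$ in $\varepsilon$ of order less than $q$ vanish at $\varepsilon=0$. By Taylor's theorem,

$$|\partial_vg_v(x)|\lesssim\varepsilon^q(1+|x|)^{q+1}e^{|x|}\varphi(x).$$

Since $g_v(x)\ge e^{-|x|-1/2}\varphi(x)$, the Fisher information satisfies

$$\int(\partial_vg_v)^2/g_v\lesssim\varepsilon^{2q}. \tag{5.6}$$

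**Step 3: the random prior.** Define

$$\bar N(t)=\sum_{j=1}^n\min\{1,(t/\sigma_j)^{2q}\},\qquad\pi_h=(1-4^{-p})(2K)^{-p}4^{-hp}.$$

Let $h$ range over the integers $h\ge h_0$, where the constant $h_0\ge0$ is chosen below. Let $J_h$ be the least positive integer such that

$$(\pi_h/J_h)\,\bar N(d_h)\le1/2,\qquad\text{where }d_h=4^h/(4J_h). \tag{5.7}$$

Divide $E_h=[4^h,2\cdot4^h]$ into $J_h$ bins of length $4d_h$. Give each bin an independent parameter $v$, with density proportional to $\sin^2(3v)$ on $[\pi/3,2\pi/3]$. In a bin with center $y$, put mass $\pi_h/(qJ_h)$ at each of the points $y+d_hz_l(v)$. Put all remaining mass at zero.

We have $\sum_h\pi_h\le1$ and $\sum_{h:2\cdot4^h>t}\pi_h\le(Kt)^{-p}$. So every resulting prior belongs to $\mathscr W_{p,\mu}$. Expectations below include the randomness of this prior.

**Step 4: a bound for one coordinate.** We claim that there are constants $\Lambda\ge1$ and $h_0$ such that every estimator satisfies

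$$\mathbb E(\check\theta_i-\theta_i^*)^2\gtrsim\sigma_i^2\pi_h\qquad\text{whenever }h\ge h_0\text{ and }d_h\ge\Lambda\sigma_i. \tag{5.8}$$

Condition on $\theta_i\in E_h$. Reveal the bin of every $\theta_j$, counting $\{0\}$ as a bin. Reveal also the index $l$ of the atom $\theta_i$, and the parameters of all bins other than that of $\theta_i$. The remaining parameter $v$ is independent of this information. Let

$$T=\sum_{j\ne i}1\{\theta_j\text{ is in the bin of }\theta_i\}\min\{1,(d_h/\sigma_j)^{2q}\}.$$

By (5.7) and Markov's inequality, $T<1$ with probability at least $1/2$ given $\theta_i\in E_h$. On that event, all other observations in the bin have $\sigma_j>d_h$, and by (5.6) their total information about $v$ is bounded by a constant. The information in $X_i$ is at most $d_h^2/\sigma_i^2$.

We use the van Trees inequality [3]. For a regular model, and a smooth prior density that vanishes at the endpoints and has finite Fisher information $\mathcal I_0$, it states that every estimator of a smooth function $\eta(v)$ has Bayes squared error at least $(\mathbb E\eta'(v))^2/(\mathcal I_0+\mathbb E\mathcal I(v))$. Here $\mathcal I(v)$ is the information in the data. With $\eta(v)=y+d_hz_l(v)=\theta_i$, the bound is at least $c_q^2d_h^2/(C+d_h^2/\sigma_i^2)$. Since $d_h\ge\sigma_i$, we obtain

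$$\mathbb E(\check\theta_i-\theta_i)^21\{\theta_i\in E_h\}\ge c_1\sigma_i^2\pi_h, \tag{5.9}$$

where $c_1>0$ depends only on $q$.

Next we bound the error of the oracle. Fix the prior, and let $\theta'$ be a fresh draw from the posterior given $X_i$. By Jensen's inequality, it suffices to bound $\mathbb E(\theta'-\theta_i)^21\{\theta_i\in E_h\}$.

Let $u,u'\in E_h$ be atoms, and write $\phi_u$ for the $N(u,\sigma_i^2)$ density. The two atoms have the same mass $w$, and $f_i\ge w\sqrt{\phi_u\phi_{u'}}$. Hence

$$\mathbb P(\theta_i=u,\theta'=u')=\int\frac{w^2\phi_u\phi_{u'}}{f_i}\le w\,e^{-(u-u')^2/(8\sigma_i^2)}.$$

The atoms in $E_h$ are $c_q\Lambda\sigma_i$-separated. So the event $\theta'\in E_h$ contributes at most

$$2\sigma_i^2\pi_h\sum_{l\ge1}\ \sup_{z\ge lc_q\Lambda}z^2e^{-z^2/8}.$$

Choose $\Lambda$ so that this is at most $c_1\sigma_i^2\pi_h/8$.

If $\theta'\notin E_h$, then $|\theta'-\theta_i|\ge4^h/2$. Both $X_i-\theta_i$ and $X_i-\theta'$ have law $N(0,\sigma_i^2)$, and $\sigma_i\le1$. This event therefore contributes at most $8\sigma_i^2\,\mathbb EZ_1^21\{|Z_1|\ge4^{h-1}\}$. Choose $h_0$ so that this is at most $c_1\sigma_i^2\pi_h/8$ for all $h\ge h_0$, and so that $4^{h_0}\ge8\Lambda$.

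The claim (5.8) now follows from (5.9) and the inequality $(\check\theta_i-\theta_i^*)^2\ge\frac12(\check\theta_i-\theta_i)^2-(\theta_i^*-\theta_i)^2$.

To apply the claim, let $h\ge h_0$ and $J=\lfloor4^h/(4\Lambda\sigma_i)\rfloor$. Then $d=4^h/(4J)$ lies in $[\Lambda\sigma_i,2\Lambda\sigma_i]$, and

$$(\pi_h/J)\bar N(d)\lesssim4^{-h(p+1)}\sigma_i\bar N(\sigma_i).$$

Thus $J_h\le J$, and hence $d_h\ge\Lambda\sigma_i$, as soon as $4^{h(p+1)}\ge C\sigma_i\bar N(\sigma_i)$ for a large constant $C$. Taking the least such $h\ge h_0$ in (5.8) gives, for every $i$,

$$\mathbb E(\check\theta_i-\theta_i^*)^2\gtrsim\sigma_i^2\bar a_i,\qquad\bar a_i=\min\{1,(\sigma_i\bar N(\sigma_i))^{-\alpha}\}. \tag{5.10}$$

**Step 5: from $\bar a_i$ to $a_i$.** An individual $\bar a_i$ can be much smaller than $a_i$, but the weighted sums are comparable. Fix $\gamma\in(1/(2q),1/p)$, so that $\beta=(1+\gamma)\alpha<1$. Let $j(i)$ be the largest minimizer of $\sigma_j/j^\gamma$ over $j\ge i$. The nonempty sets $\{i:j(i)=j\}$ partition $\{1,\dots,n\}$ into runs of the form $\{i_0,\dots,j\}$.

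Fix one run. For $l\ge j$ we have $\sigma_l\ge\sigma_j(l/j)^\gamma$, so

$$\bar N(\sigma_j)\le j+\sum_{l>j}(j/l)^{2q\gamma}\lesssim j.$$

Hence $\bar a_i\ge\bar a_j\gtrsim a_j$ throughout the run. Within the run we also have $\sigma_i\ge\sigma_j(i/j)^\gamma$, so $a_i\le(j/i)^\beta a_j$.

The sequence $(j/i)^\beta$ decreases in $i$. Its average over the run is at most its average over $\{1,\dots,j\}$, which is at most $1/(1-\beta)$. The sequence $\sigma_i^{2-b}$ is nondecreasing. Chebyshev's sum inequality therefore gives

$$\sum_{i=i_0}^j\sigma_i^{2-b}a_i\le\frac{a_j}{1-\beta}\sum_{i=i_0}^j\sigma_i^{2-b}\lesssim\sum_{i=i_0}^j\sigma_i^{2-b}\bar a_i .$$

Sum over the runs and use (5.10). Since a supremum over priors is at least an average, this proves the lower bound over $\mathscr W_{p,\mu}$.

Finally, keep only the interval $E_h$ selected in Step 4 for $i=n$, and move all other mass to zero. The resulting priors have $p$-th moment at most $\pi_h(2\cdot4^h)^p\le\mu^p$. The proof of (5.8) is unchanged, and it applies to every $i$ because $d_h\ge\Lambda\sigma_n\ge\Lambda\sigma_i$. As $\bar N(\sigma_n)=n$, we have $\pi_h\gtrsim a_n$. This proves the lower bound over $\mathscr G_{p,\mu}$. ∎
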